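\documentclass{article}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\res}{res}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ts}{T_{\mathrm{s}}}
\newcommand{\env}{\operatorname{M}}
\def\endstatement{\hfill$\square$}
\def\qed{\hfill$\blacksquare$}

\title{Superlinear Prediction and Correction for Every Convex Regularizer:\\ BFGS on Forward-Backward Envelopes and the Optimal Generic Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
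\maketitle

\begin{abstract}
Prediction-correction methods repeatedly minimize a smooth, strongly convex function plus a nonsmooth convex term, for instance by running BFGS on the forward-backward envelope. Known superlinear rates for this task need second-order regularity that a convex term may lack at every point. We prove that, for every convex term and almost every linear perturbation of the cost, BFGS on the envelope converges superlinearly with an explicit rate. We also determine the best rate that any method can guarantee: under a small random linear perturbation, $(2+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ proximal evaluations are necessary and sufficient for accuracy $\varepsilon$. The upper bound is attained by a randomized Newton-type method whose constants are polynomial in the dimension and the condition number, and independent of the nonsmooth term. In the tracking error, it replaces the usual factor $\zeta^C$ for $C$ correction steps by $C^{-(1/2-o(1))C}$ at most sampling times.
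\end{abstract}

\section{Introduction}\label{sec:intro}
We consider the task of tracking
\begin{equation}\label{eq:tv}
 x^*(t)=\argmin_{x\in\R^n}\{f(x;t)-\langle v,x\rangle+g(x)\}
\end{equation}
from samples of the cost taken at times $t_k=k\Ts$. Here $f$ is smooth and strongly convex in $x$, and $g$ is an arbitrary closed convex function. The vector $v$, called the \emph{tilt}, can model an offset in the data. We keep it separate from $f$ in order to make statements about typical problems.

A prediction-correction method spends $P$ solver steps on a forecast of the next problem, and $C$ steps on that problem once it has been observed. Its accuracy therefore depends on how much a given number of steps can achieve. For general $g$, existing analyses credit each step with a fixed contraction factor $\zeta<1$, which leads to tracking errors of the form $O(\zeta^C\Ts^2)+O(\zeta^{P+C}\Ts)$ \cite{source,simonetto2017,extrapolation}. Recent work raises the order in $\Ts$ for smooth trajectories \cite{sharp}, or optimizes the allocation of the steps \cite{musavi}.

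Bastianello, Simonetto and Carli \cite{source} proposed to solve both problems by a quasi-Newton method on the \emph{forward-backward envelope} (FBE) of \cite{patrinos,stella}. Their appendix appeals to superlinear convergence of this method, although $g$ is only assumed convex. The available theory does not reach that far. The superlinear results of \cite{stella} need additional second-order regularity at the solution. The R-superlinear theorem of Griewank \cite{griewank} needs a strictly differentiable gradient. The explicit rates $(c/l)^{l/2}$ for $l$ iterations of BFGS \cite{rodomanov,jin} need a Lipschitz Hessian or a similar condition, and without it \cite{jin} gives a linear rate. Nor can a uniform superlinear bound hold over all problems, since a fixed point of a scalar contraction already costs order $\ln(1/\varepsilon)$ evaluations in the worst case \cite{sikorski}.

This paper shows that superlinear convergence is nevertheless typical for every $g$, and finds its optimal rate. The contributions are: \emph{(i)} a proof that, for almost every tilt, the error of standard BFGS on the FBE after $l$ iterations is at most $l^{-(1-o(1))l/(2n+6)}$, globally if the smooth part is quadratic and locally if it has a Lipschitz Hessian; \emph{(ii)} a randomized solver whose error after $N$ evaluations is $N^{-(1/2-o(1))N}$ with high probability under a random tilt, uniformly in $g$; \emph{(iii)} a matching lower bound, valid for all algorithms; \emph{(iv)} the resulting bound on the tracking error.

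\begin{remark}
For semialgebraic data, such as a least-squares cost with the $\ell_1$ norm, almost every tilt produces a smooth active manifold \cite{dil}. Classical theory then applies, and faster rates are possible. Convexity alone gives nothing of this kind. Let $n=1$, and let $g''$ be the characteristic function of a set which, like its complement, meets every interval in positive measure. Then $\prox_{\gamma g}$ is nowhere strictly differentiable, so no tilt restores the classical hypotheses.
\end{remark}

\begin{remark}
Random tilts place our bounds within smoothed analysis \cite{spielman}; see \cite{cortild} for a version with random quadratic perturbations. BFGS applied directly to a nondifferentiable cost is a different problem, on which we refer to \cite{xie}.
\end{remark}

\paragraph*{Organization} Sec.~\ref{sec:background} sets up the problems and the two solvers. Sec.~\ref{sec:convergence} states the results and outlines the arguments, and Sec.~\ref{sec:conclusions} concludes. Complete proofs are in the Appendix.

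\paragraph*{Basic definitions} We write $\mathcal S_{m,L}(\R^n)$ for the $m$-strongly convex functions with $L$-Lipschitz gradient, and $\Gamma_0(\R^n)$ for the closed, convex, proper functions with values in $\R\cup\{+\infty\}$. The proximal map is $\prox_{\gamma g}(z)=\argmin_y\{\gamma g(y)+\norm{y-z}^2/2\}$. Norms are Euclidean or operator norms, except for the Frobenius norm $\norm{\cdot}_F$. The Jacobian of a Lipschitz map $Y$, defined almost everywhere, is $DY$.

\section{Prediction-Correction with Generic Tilts}\label{sec:background}
We use the following assumptions. The second is needed only for the tracking bound.

\begin{assumption}\label{as:one}
For all $t$, $f(\cdot;t)\in\mathcal S_{m,L}(\R^n)$, and $g\in\Gamma_0(\R^n)$.
\end{assumption}

\begin{assumption}\label{as:two}
For all $x$ and $t$, $\norm{\nabla_{tx}f(x;t)}\le C_0$ and $\norm{\nabla_{ttx}f(x;t)}\le C_3$. The extrapolated costs $\hat f_{k+1}=2f(\cdot;t_k)-f(\cdot;t_{k-1})$ belong to $\mathcal S_{m,L}(\R^n)$.
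\end{assumption}

If the Hessian of $f$ is Lipschitz in time, the last condition holds for small $\Ts$ after a slight enlargement of $[m,L]$.

\subsection{Prediction-correction}
The prediction step replaces $f(\cdot;t_{k+1})$ by a forecast, such as a quadratic Taylor model \cite{source} or $\hat f_{k+1}$ \cite{extrapolation}. The correction step uses $f(\cdot;t_{k+1})$ itself. In both cases one has to compute
\begin{equation}\label{eq:problem}
 x^*=\argmin_x\{\varphi(x)-\langle v,x\rangle+g(x)\},\qquad \varphi\in\mathcal S_{m,L}(\R^n).
\end{equation}
We fix $\gamma\in(0,1/L)$ and put $\kappa=1/(\gamma m)$ and $\Pi=\prox_{\gamma g}$. A \emph{call} consists of one evaluation of $\Pi$ and one of $\nabla\varphi$.

\subsection{Forward-backward envelope}
The FBE of \eqref{eq:problem} is
\[
 \env(x)=\varphi(x)-\langle v,x\rangle+\min_y\Big\{\langle\nabla\varphi(x)-v,y-x\rangle+g(y)+\frac{\norm{y-x}^2}{2\gamma}\Big\},
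\]
and its unique minimizer is $x^*$. Let $T(x)=\Pi(x-\gamma\nabla\varphi(x)+\gamma v)$. If $\varphi$ is $C^2$, then by \cite[Prop.~2.2, Prop.~2.3, Th.~2.6]{stella},
\begin{align}
 \nabla\env(x)&=\gamma^{-1}S(x)(x-T(x)),\qquad S(x)=I-\gamma\nabla^2\varphi(x),\label{eq:grad}\\
 \env(x)-\env(x^*)&\ge\frac{1-\gamma L}{2\gamma}\norm{x-T(x)}^2.\label{eq:growth}
\end{align}

By \emph{BFGS} on a function $F$ we mean the iteration
\[
 x^{l+1}=x^l-\alpha_lB_l^{-1}p_l,\qquad
 B_{l+1}=B_l-\frac{B_ls_ls_l^\top B_l}{s_l^\top B_ls_l}+\frac{y_ly_l^\top}{s_l^\top y_l},
\]
where $p_l=\nabla F(x^l)$, $s_l=x^{l+1}-x^l$, $y_l=p_{l+1}-p_l$, and $B_0$ is any symmetric positive definite matrix. The step $\alpha_l>0$ satisfies the Wolfe conditions
\[
 F(x^{l+1})\le F(x^l)+c_1p_l^\top s_l,\qquad p_{l+1}^\top s_l\ge c_2p_l^\top s_l,
\]
with $0<c_1<1/2$ and $c_1<c_2<1$, and $\alpha_l=1$ whenever this value is admissible. We do not insert the additional forward-backward step used in \cite{source,stella}.

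\subsection{Proposed algorithm}
Our second solver works with the normal map \cite{robinson}
\[
 \Phi(z)=z-\Pi(z)+\gamma\nabla\varphi(\Pi(z)),\qquad \res(z)=\Phi(z)-\gamma v.
\]
The map $I-\Phi=(I-\gamma\nabla\varphi)\circ\Pi$ is a contraction with factor $1-1/\kappa$. Hence $\Phi$ is a $2$-Lipschitz bijection, and $Z=\Phi^{-1}$ satisfies
\begin{equation}\label{eq:Z}
 \norm{Z(w)-Z(w')}\le\kappa\norm{w-w'},\qquad \langle Z(w)-Z(w'),w-w'\rangle\ge\tfrac12\norm{w-w'}^2.
\end{equation}
The zero of $\res$ is $z^*=Z(\gamma v)=x^*-\gamma\nabla\varphi(x^*)+\gamma v$, and $x^*=\Pi(z^*)$. A \emph{splitting step with shift $u$} is the update $y\gets y-\res(y)+u$. It costs one call and contracts the distance to $Z(\gamma v+u)$ by $1-1/\kappa$.

Given a budget $N$ and a failure probability $\delta\in(0,1)$, let
\begin{equation}\label{eq:zeta}
 \zeta_N=\frac{c_*(n\kappa\ln N)^6}{\delta\sqrt N},
\end{equation}
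where $c_*$ is a sufficiently large absolute constant. Algorithm~\ref{alg:solver} estimates the Jacobian of $Z$ at the current scale and reuses it for a block of steps, as in Shamanskii's method \cite{shamanskii}. Each query point is displaced at random, and each block ends with a residual test.

\begin{algorithm}
\caption{Randomized solver for \eqref{eq:problem}.}\label{alg:solver}
\begin{algorithmic}[1]
\Require starting point $z=z^0$, radius $R$, budget $N$, probability $\delta$.
\State $\beta\gets\zeta_N/5$,\ \ $\tau\gets\beta/(72n\kappa^2)$,\ \ $b\gets\lceil3n\kappa\ln^2N\rceil$,\ \ $\rho\gets4nR$
\For{$i=0,\dots,K-1$, where $K=\lfloor(1-2/\ln N)N/b\rfloor$,}
 \State for $u\in\{0,\rho e_1,\dots,\rho e_n\}$, obtain $y_u$ from $z$ by $\lceil\kappa\ln(8n\kappa/\tau)\rceil$ splitting steps with shift $u$\label{line:jac}
 \State let $W$ have columns $(y_{\rho e_l}-y_0)/\rho$, and set $y\gets z$
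 \For{$j=0,\dots,b-1$}
  \State draw $\xi$ uniformly from the centered ball of radius $\rho\beta^j/2$
  \State $y\gets y+W\xi-W\res(y+W\xi)$
 \EndFor
 \State $\rho\gets\beta^b\rho$
 \State \textbf{if} $\norm{\res(y)}\le\rho/(4n\kappa)$ \textbf{then} $z\gets y$\label{line:test}
 \State \textbf{else} apply $\lceil\kappa b\ln(1/\beta)\rceil$ splitting steps with shift $0$ to $z$\label{line:fallback}
\EndFor
\State return $z$ and $x=\Pi(z)$; if $N-1$ calls are used up earlier, take the $z$ of the last completed block
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:convergence}
We give three theorems on problem \eqref{eq:problem}, followed by their consequences for complexity and for tracking.

\begin{theorem}\label{th:bfgs}
Let $\varphi\in\mathcal S_{m,L}(\R^n)$ and $g\in\Gamma_0(\R^n)$. There is a Lebesgue null set of tilts outside which the following holds. Run BFGS in one of these settings:
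\begin{itemize}
\item[(a)] $\varphi$ is quadratic, $F=\env$, and $x^0$ is arbitrary;
\item[(b)] $\nabla^2\varphi$ is $C_1$-Lipschitz, $F=\env$, and $\norm{x^0-x^*}$ is below a positive threshold depending only on $m,L,\gamma,C_1$;
\item[(c)] $g=0$, $F=\varphi-\langle v,\cdot\rangle$, and $x^0$ is arbitrary.
\end{itemize}
Then either the method reaches $x^*$ in finitely many steps, or
\[
 \limsup_{l\to\infty}\frac{\ln\norm{x^l-x^*}}{l\ln l}\le-\frac1{2n+6}.
\]
In (a) and (c), if the line search starts at $1$ and proceeds by doubling and bisection, accuracy $\varepsilon$ is reached with $O(\ln(1/\varepsilon)/\ln\ln(1/\varepsilon))$ evaluations of $F$ and $\nabla F$.\endstatement
\end{theorem}

The next bound is nonasymptotic and uniform over all $\varphi$ and $g$.

\begin{theorem}\label{th:upper}
Let $\varphi\in\mathcal S_{m,L}(\R^n)$, $g\in\Gamma_0(\R^n)$, and let $v$ be uniform on a ball of radius $\sigma$. Suppose that $N\ge3$, $\zeta_N\le1/2$ and $0<R\le\gamma\sigma/(4n^2)$. The starting point $z^0$ may depend on $v$. Then Algorithm~\ref{alg:solver} makes at most $N$ calls, its output always satisfies
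\[
 \norm{x-x^*}\le\norm{z-z^*}\le\tfrac12\max\{R,\norm{z^0-z^*}\},
\]
and
\[
 \Prob\big(\norm{z^0-z^*}\le R\ \text{ and }\ \norm{z-z^*}>\zeta_N^NR\big)\le\delta.
\]
\endstatement
\end{theorem}

For the lower bound we allow a stronger oracle. The algorithm may be randomized and knows $\varphi$ and $v$. At each call it chooses a point $z$ and any $\gamma\ge0$. It receives $y=\prox_{\gamma g}(z)$ together with any information determined by the germ of $g$ at $y$, such as the value and the derivatives of $g$. This covers evaluations of the FBE and of its derivatives.

\begin{theorem}\label{th:lower}
Let $n\ge2$, $0<m<L$, and let $v$ be uniform on a ball. There are a quadratic $\varphi\in\mathcal S_{m,L}(\R^n)$ and a random convex function $g$, independent of $v$, such that for every $\epsilon>0$,
\[
 \lim_{N\to\infty}\ \sup\ \Prob\big(\norm{\hat x-x^*}\le N^{-(1/2+\epsilon)N}\big)=0.
\]
The supremum is over all algorithms that make at most $N$ calls and output $\hat x$. Moreover, $\nabla\varphi(0)=\nabla g(0)=0$.\endstatement
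\end{theorem}

Fix $n\ge2$, $m<L$, $\gamma$, $\sigma$, $R_0>0$ and $\delta\in(0,1)$, and let $v$ be uniform on the centered ball of radius $\sigma$. Let $\mathcal N(\varepsilon)$ be the least number of calls with which some algorithm achieves $\norm{\hat x-x^*}\le\varepsilon$ with probability at least $1-\delta$, for every pair $(\varphi,g)$ with $\norm{Z(0)}\le R_0$.

\begin{corollary}\label{cor:complexity}
As $\varepsilon\to0$,
\[
 \mathcal N(\varepsilon)=(2+o(1))\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}.
\]
\endstatement
\end{corollary}

The leading constant depends neither on the dimension nor on the conditioning. By Theorem~\ref{th:bfgs}, unmodified BFGS attains this order in $\varepsilon$ for almost every tilt in settings (a) and (c).

Return now to \eqref{eq:tv}, and let $z_k^*$ be the point $z^*$ of the problem at time $t_k$. From $z_k$, predict by running Algorithm~\ref{alg:solver} on $\hat f_{k+1}$ with budget $P$ and radius $3C_0\Ts/m$. From the result, correct by running it on $f(\cdot;t_{k+1})$ with budget $C$ and radius $(3\zeta_P^PC_0\Ts+C_3\Ts^2)/m$. Call the output $(z_{k+1},x_{k+1})$.

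\begin{corollary}\label{cor:tracking}
Let Assumptions~\ref{as:one}--\ref{as:two} hold, and let $v$ be uniform on a ball of radius $\sigma$. Suppose that $P,C\ge3$, that $\zeta_P,\zeta_C\le1/2$, that $C_3\Ts\le C_0$ and $12n^2C_0\Ts\le m\gamma\sigma$, and that $\norm{z_1-z_1^*}\le2C_0\Ts/m$. Then for each $k\ge2$ the error $\norm{x_k-x^*(t_k)}$ is at most $2C_0\Ts/m$, and with probability at least $1-2\delta$,
\[
 \norm{x_k-x^*(t_k)}\le\frac{\zeta_C^C}{m}\big(C_3\Ts^2+3\zeta_P^PC_0\Ts\big).
\]
\endstatement
\end{corollary}

This has the form of the second-order bound in \cite{source}, but the factor gained per step now tends to zero as the budget grows. The expected fraction of sampling times at which the estimate fails is at most $2\delta$.

The proofs rest on a principle of quantitative differentiation due to Dorronsoro \cite{dorronsoro}: at a typical point, the relative errors with which a Lipschitz map is linearized at successive scales are square summable. Over $N$ scales they therefore have average size $N^{-1/2}$, and this is the factor that a Newton-type step can gain. Random displacements let Algorithm~\ref{alg:solver} use these errors in the mean. BFGS chooses its own points, so it needs uniform errors, which are summable only to a higher power. It must also follow a linearization whose total drift may be infinite. For this reason we replace the trace potential of Byrd and Nocedal \cite{byrd} by the S-divergence \cite{sra}, which is Lipschitz in the target matrix however large $B_l$ becomes. Related log-determinant potentials appear in \cite{rodomanov}. The lower bound hides one perturbation at each scale, in the manner of \cite{nemirovski}, with square-summable amplitudes.

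\begin{remark}
The proof of Theorem~\ref{th:upper} uses only that $I-\Phi$ is a contraction. It thus applies to $z=\mathcal T(z)+w$ for any Euclidean contraction $\mathcal T$ and a random shift $w$.
\end{remark}

\section{Conclusion}\label{sec:conclusions}
Convexity of the nonsmooth term is enough for superlinear prediction and correction at almost every tilt, and the best error that $N$ calls can guarantee is $N^{-(1/2+o(1))N}$. We do not know whether BFGS itself attains the exponent $1/2$. The powers in \eqref{eq:zeta} have not been optimized and make the required budget large, so Algorithm~\ref{alg:solver} should be read as a complexity result. We report no numerical experiments. Removing strong convexity is a natural next question.

\appendix
\section{Proofs}
We first bound the linearization error of a Lipschitz map across scales. We then treat BFGS, the randomized solver and the lower bound, in this order.

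\subsection{Linearization error}
The following two lemmas are variants of estimates in \cite{dorronsoro}. We prove them in the form needed here.

\begin{lemma}\label{lem:mean}
Let $Y:\R^n\to\R^n$ be Lipschitz with compact support, and let $0<\rho_{i+1}\le\rho_i/2$ for $i\ge0$. Let $A_i(w)$ be the average of $DY$ over the ball of center $w$ and radius $\rho_i$. There are numbers $a_i\ge0$ with $\sum_ia_i^2\le36n^2\int\norm{DY}_F^2$ such that, whenever $\rho_{i+1}\le r\le\rho_i$ and $\norm u\le r$,
\[
 \int\norm{Y(w+u)-Y(w)-A_i(w)u}^2\,dw\le a_i^2r^2.
\]
\endstatement
\end{lemma}

\noindent\emph{Proof.} Let $\chi(\omega)$ be the average of $e^{\mathrm i\omega^\top\xi}$ over $\xi$ in the unit ball. Then $|\chi|\le1$ and $|1-\chi(\omega)|\le\norm\omega$, and the divergence theorem gives $|\chi(\omega)|\le n/\norm\omega$. The function inside the norm has Fourier transform $\mu(\omega)\hat Y(\omega)$, where
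\[
 \mu(\omega)=e^{\mathrm i\omega^\top u}-1-\mathrm i\,\omega^\top u\,\chi(\rho_i\omega).
\]
The modulus of $\mu$ is bounded by each of $2r\rho_i\norm\omega^2$, $2r\norm\omega$ and $n+2$. Therefore
\[
 |\mu(\omega)|\le3nr\norm\omega\,b_i(\omega),\qquad b_i(\omega)=\min\Big\{\rho_i\norm\omega,\ 1,\ \frac1{\rho_{i+1}\norm\omega}\Big\}.
\]
The indices with $\rho_i\norm\omega\le1$ contribute at most $4/3$ to $\sum_ib_i^2$. So do those with $\rho_{i+1}\norm\omega\ge1$, and at most one index remains. Thus $\sum_ib_i^2\le4$. Take $a_i^2=9n^2\int b_i^2\norm\omega^2\norm{\hat Y}^2$, with the unitary Fourier transform, and apply Plancherel's theorem.\qed

\begin{lemma}\label{lem:sup}
Let $Y:\R^n\to\R^n$ be $1$-Lipschitz, and let $A_j(z)$ be the average of $DY$ over the ball of center $z$ and radius $2^{-j}$. For almost every $z$, the numbers
\[
 \beta_j(z)=2^j\max_{\norm u\le2^{-j}}\norm{Y(z+u)-Y(z)-A_j(z)u}
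\]
satisfy $\sum_{j\ge0}\beta_j(z)^{n+2}<\infty$.\endstatement
\end{lemma}

\noindent\emph{Proof.} The remainder is $2$-Lipschitz in $u$, and $\beta_j\le2$. Its norm is therefore at least $2^{-j}\beta_j/2$ on some ball of radius $2^{-j}\beta_j/8$ contained in $\{\norm u\le2^{-j}\}$. Hence $\beta_j^{n+2}$ is at most $4\cdot8^n4^j$ times the mean of the squared remainder over $\{\norm u\le2^{-j}\}$. Apply Lemma~\ref{lem:mean} to $Y$ times a smooth cutoff. It shows that $\sum_j\beta_j^{n+2}$ is integrable on every bounded set.\qed

\subsection{Convergence of BFGS}
\begin{proposition}\label{prop:bfgs}
Let $F\in C^1(\R^n)$ have minimum $F(0)=0$. Suppose that $F$ is $\mu$-strongly convex with $\Lambda$-Lipschitz gradient on a convex set containing $\{F\le F(x^0)\}$. Suppose also that there are symmetric matrices $\mu I\preceq H_j\preceq\Lambda I$ and a number $q\ge4$ such that
\[
 \beta_j=2^j\max_{\norm x\le2^{-j}}\norm{\nabla F(x)-H_jx}\qquad\text{satisfy}\qquad\sum_{j\ge0}\beta_j^q<\infty.
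\]
If BFGS does not terminate, then $\limsup_l\ln\norm{x^l}/(l\ln l)\le-1/(2q)$.\endstatement
\end{proposition}

In the proof, the constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ are independent of the iteration indices.

\subsubsection{Preliminary estimates}
Write $F_l=F(x^l)$, let $\theta_l$ be the angle between $s_l$ and $-p_l$, and put
\[
 a_l=\frac{s_l^\top B_ls_l}{s_l^\top y_l},\qquad t_l=\frac{\norm{B_ls_l}^2}{s_l^\top B_ls_l}.
\]
We have $s_l^\top y_l\ge\mu\norm{s_l}^2$ and $\norm{y_l}\le\Lambda\norm{s_l}$. Thus $\cos^2\theta_l\asymp a_l/t_l$, and taking traces in the update gives
\begin{equation}\label{eq:trace}
 \sum_{l<K}t_l\lesssim K.
\end{equation}
Also $\norm{x^l}\asymp\norm{p_l}\asymp\sqrt{F_l}$, and the Wolfe conditions give
\begin{equation}\label{eq:wolfe}
 \norm{s_l}\gtrsim\norm{p_l}\cos\theta_l,\qquad F_l-F_{l+1}\gtrsim F_l\cos^2\theta_l.
\end{equation}
By \cite[Th.~2.1]{byrd}, the above bounds on $s_l^\top y_l$ and $\norm{y_l}$ imply that $\cos\theta_l$ exceeds a positive constant for infinitely many $l$. Hence $F_l\to0$.

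Let $j(l)$ be the largest integer $j$ with $(1+2\Lambda/\mu)\sqrt{2F_l/\mu}\le2^{-j}$. It is nondecreasing in $l$, and after discarding finitely many iterations it is nonnegative. Moreover,
\begin{equation}\label{eq:scale}
 \max\{\norm{x^{l+1}},\ \norm{x^l}+2\norm{p_l}/\mu\}\le2^{-j(l)}\lesssim\norm{p_l}.
\end{equation}

Let $G_l$ be the BFGS update of $H_{j(l)}$ with the pair $(s_l,y_l)$, so that $G_ls_l=y_l$. The trace of $G_l$ is bounded above, and $\det G_l=\det H_{j(l)}\cdot s_l^\top y_l/s_l^\top H_{j(l)}s_l$ is bounded below. The spectra of the $G_l$ thus lie in a fixed compact subinterval of $(0,\infty)$. For a unit vector $s$, the map $y\mapsto yy^\top/s^\top y$ is Lipschitz on $\{\norm y\le\Lambda,\ s^\top y\ge\mu\}$. With \eqref{eq:wolfe} and \eqref{eq:scale}, this yields
\begin{equation}\label{eq:eps}
 \epsilon_l:=\norm{G_l-H_{j(l)}}\lesssim\frac{\norm{y_l-H_{j(l)}s_l}}{\norm{s_l}}\lesssim\min\Big\{1,\frac{\beta_{j(l)}}{\cos\theta_l}\Big\}.
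\end{equation}

\subsubsection{The potential}
For positive definite $B$ and $G$, let
\[
 V(B,G)=2\ln\det\tfrac12(B+G)-\ln\det B-\ln\det G\ \ge0.
\]
Its gradient in $G$ is $2(B+G)^{-1}-G^{-1}$. So $V$ is Lipschitz in $G$ on each set $\{G\succeq cI\}$ with $c>0$, uniformly in $B$. Define
\[
 d_l=V(B_l,G_l)-V(B_{l+1},G_l).
\]
We claim that
\begin{equation}\label{eq:d1}
 d_l\ge\ln\frac{(1+a_l)^2}{4a_l}\ge\max\{0,\ |\ln a_l|-\ln4\},
\end{equation}
and that, if $d_l\le1$,
\begin{equation}\label{eq:d2}
 (a_l-1)^2\lesssim d_l,\qquad s_l^\top(B_l-G_l)(B_l+G_l)^{-1}(B_l-G_l)s_l\lesssim d_l\norm{s_l}^2.
\end{equation}

Both $V$ and the update are invariant under linear changes of variables. We may thus assume $G_l=I$, $y_l=s_l$ and $\norm{s_l}=1$. Drop the index, write $B_+=B_{l+1}$, and let $b=s^\top B(I+B)^{-1}s$. Then $\det B_+=\det B/a$, and the determinant formula for a rank-two update gives
\[
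 \frac{\det(I+B_+)}{\det(I+B)}=(2-b)\Big(1-\frac{a-b}a\Big)+\frac{b^2}a=\frac{2b}a.
\]
Hence $d=\ln(a/(4b^2))$. Jensen's inequality gives $b\le a/(1+a)$, which proves \eqref{eq:d1}. It follows that $1+a\le2\sqrt a\,e^{d/2}$ and $(a-1)^2\le4a(e^d-1)$. Finally, the quadratic form in \eqref{eq:d2} equals
\[
 a+1-4b=a+1-2\sqrt a\,e^{-d/2}\le4\sqrt a\sinh(d/2).
\]
Since $a$ is bounded when $d\le1$, \eqref{eq:d2} follows.

\subsubsection{Sum of the decrements}
Fix $K$ and let $J=j(K-1)$. The definition of $\beta_j$ gives $\norm{H_{j+1}-H_j}\le2\beta_j+\beta_{j+1}$. By telescoping, the Lipschitz property of $V$ and H\"older's inequality,
\begin{equation}\label{eq:telescope}
 \sum_{l<K}d_l\lesssim1+\sum_{0<l<K}\norm{G_l-G_{l-1}}\lesssim1+J^{1-1/q}+\sum_{l<K}\epsilon_l.
\end{equation}
The $\epsilon_l$ are bounded, while $d_l\to\infty$ as $a_l\to0$ by \eqref{eq:d1}. Thus there is a constant $a_*\in(0,1/2)$ such that the terms $\epsilon_l$ with $a_l<a_*$ can be absorbed by half of the left side.

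Let $\mathcal L=\{l<K:a_l\ge a_*\}$. For $l\in\mathcal L$ we have $\cos^2\theta_l\gtrsim1/t_l$, so $\epsilon_l\lesssim\beta_{j(l)}\sqrt{t_l}$. While $j(l)$ keeps one value, $F_l$ varies by a factor of at most $4$. By \eqref{eq:wolfe}, the sum of $\cos^2\theta_l$ over these iterations is bounded, and hence so is the sum of $1/t_l$ over those in $\mathcal L$. H\"older's inequality now gives
\begin{equation}\label{eq:noise}
 \sum_{l\in\mathcal L}\beta_{j(l)}\sqrt{t_l}\le\Big(\sum_{l\in\mathcal L}\frac{\beta_{j(l)}^q}{t_l}\Big)^{1/q}\Big(\sum_{l\in\mathcal L}t_l^{\frac{q+2}{2q-2}}\Big)^{1-1/q}\lesssim K^{1-1/q}.
\end{equation}
Here we used \eqref{eq:trace} and $(q+2)/(2q-2)\le1$. Therefore
\begin{equation}\label{eq:sum}
 \sum_{l<K}d_l\lesssim(K+J)^{1-1/q}.
\end{equation}

\subsubsection{Regular iterations}
Let $\eta>0$ be a small constant. Call $l<K$ \emph{regular} if $d_l\le\eta$ and $\beta_{j(l)}\sqrt{t_l}\le\eta$. By \eqref{eq:d2}, $d_l\le\eta$ implies $a_l=1+O(\sqrt\eta)\ge1/2$, and so $l\in\mathcal L$. By \eqref{eq:noise} and \eqref{eq:sum}, all but $O(\eta^{-1}(K+J)^{1-1/q})$ indices are regular.

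A regular iteration takes the unit step. To see this, let $e=-B_l^{-1}p_l$. Since $a_l=e^\top B_le/e^\top G_le$ and $\epsilon_l\lesssim\eta$,
\[
 -p_l^\top e=e^\top B_le=(1+O(\sqrt\eta))\,e^\top H_{j(l)}e,\qquad e^\top B_le\ge\tfrac\mu2\norm e^2.
\]
In particular $\norm e\le2\norm{p_l}/\mu$ and $\norm{p_l}^2=t_l\,e^\top B_le\lesssim t_l\norm e^2$. By \eqref{eq:scale}, for $0\le\alpha\le1$,
\[
 \norm{\nabla F(x^l+\alpha e)-p_l-\alpha H_{j(l)}e}\le2\beta_{j(l)}2^{-j(l)}\lesssim\eta\norm e.
\]
Thus $e^\top\nabla F(x^l+\alpha e)=(1-\alpha+O(\sqrt\eta))\,p_l^\top e$. Since $c_1<1/2$ and $c_2>0$, both Wolfe conditions hold at $\alpha=1$ if $\eta$ is small.

Suppose next that $l$ and $l+1$ are both regular. Then $p_{l+1}=p_l+y_l=(G_l-B_l)s_l$. By \eqref{eq:d2} and the Cauchy--Schwarz inequality, for every $u$,
\begin{equation}\label{eq:pu}
 (u^\top p_{l+1})^2\lesssim d_l\norm{s_l}^2\,u^\top(B_l+G_l)u.
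\end{equation}
The update formula, together with $B_ls_l=y_l-p_{l+1}$ and \eqref{eq:pu}, gives
\begin{align*}
 u^\top B_lu&\le u^\top B_{l+1}u+\frac{(u^\top y_l-u^\top p_{l+1})^2}{s_l^\top B_ls_l}\\
 &\le u^\top B_{l+1}u+O(\norm u^2)+O(\eta)\,u^\top(B_l+G_l)u.
\end{align*}
For small $\eta$ we obtain $u^\top(B_l+G_l)u\lesssim u^\top B_{l+1}u+\norm u^2$. Take $u=s_{l+1}$, for which $-u^\top p_{l+1}=u^\top B_{l+1}u\asymp\norm u^2$. Then \eqref{eq:pu} yields $u^\top B_{l+1}u\lesssim d_l\norm{s_l}^2\lesssim d_l\norm{p_l}^2$. Since $\norm{p_{l+1}}^2=t_{l+1}u^\top B_{l+1}u$, we conclude that
\begin{equation}\label{eq:gain}
 F_{l+1}\lesssim t_{l+1}d_l\,F_l.
\end{equation}

\subsubsection{The rate}
If $J>K\ln K$, then $\norm{x^K}\le2^{-K\ln K}$, which is stronger than required. Otherwise \eqref{eq:gain} holds for $K'=(1-o(1))K$ indices $l<K-1$, and $F$ does not increase at the others. The arithmetic-geometric mean inequality, \eqref{eq:trace} and \eqref{eq:sum} give
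\[
 F_K\le F_0\Big(O(1)\,\frac K{K'}\cdot\frac{(K\ln K)^{1-1/q}}{K'}\Big)^{K'}=K^{-(1-o(1))K/q}.
\]
Since $\norm{x^K}\asymp\sqrt{F_K}$, Proposition~\ref{prop:bfgs} is proved.\qed

\subsubsection{Proof of Theorem~\ref{th:bfgs}}
The map $\Pi$ is the gradient of a convex function and is $1$-Lipschitz. So its averaged Jacobians are symmetric matrices $A$ with $0\preceq A\preceq I$. By mollification, any two points satisfy $\Pi(z)-\Pi(z')=A(z-z')$ for some matrix of this kind. Put $S=S(x^*)$ and $H(A)=\gamma^{-1}(S-SAS)$. Then
\[
 m(1-\gamma L)I\preceq\gamma^{-1}(S-S^2)\preceq H(A)\preceq\gamma^{-1}I.
\]
For $x,x'$ within distance $\rho$ of $x^*$, formula \eqref{eq:grad} gives, for a suitable $A$,
\[
 \nabla\env(x)-\nabla\env(x')=H(A)(x-x')+O(C_1\rho\norm{x-x'}),
\]
with an absolute implicit constant. In case (a) we have $C_1=0$, so $\env$ is globally smooth and strongly convex, as is known from \cite{giselsson}. In case (b) the same holds on a ball around $x^*$ whose radius depends only on $m,L,\gamma,C_1$. By \eqref{eq:growth} and $\norm{x-T(x)}\ge\norm{x-x^*}/\kappa$, this ball contains $\{\env\le\env(x^0)\}$ when $x^0$ is close enough to $x^*$.

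The map $v\mapsto z^*$ is bi-Lipschitz. So for almost every $v$, Lemma~\ref{lem:sup} applies to $\Pi$ at $z^*$. For $\norm u\le2^{-j}$, using \eqref{eq:grad} and $\norm S\le1$,
\begin{align*}
 \nabla\env(x^*+u)&=\gamma^{-1}S\big(u-\Pi(z^*+Su)+\Pi(z^*)\big)+O(\norm u^2)\\
 &=H(A_j(z^*))\,u+O\big(2^{-j}(\beta_j(z^*)+2^{-j})\big).
\end{align*}
Proposition~\ref{prop:bfgs} thus applies, after a translation, with $q=n+3$. In case (c), apply Lemma~\ref{lem:sup} to $\nabla\varphi/L$ at $x^*$, which is also a bi-Lipschitz function of $v$.

It remains to count evaluations in cases (a) and (c). Along $e=-B_l^{-1}p_l$, the initial slope of $F$ is $-e^\top B_le\asymp-a_l\norm e^2$, and the curvature lies in $[\mu\norm e^2,\Lambda\norm e^2]$. The Wolfe steps therefore form an interval whose endpoints and length are all $\asymp a_l$. Doubling and bisection find it in $O(1+|\ln a_l|)=O(1+d_l)$ trials, by \eqref{eq:d1}. Let $K$ be the first iteration with error at most $\varepsilon$. The rate gives $K=O(\ln(1/\varepsilon)/\ln\ln(1/\varepsilon))$, and $j(K-1)=O(\ln(1/\varepsilon))$. Now \eqref{eq:sum} gives the stated total.\qed

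\subsection{Error of the randomized solver}
Let $\ell=\ln N$, $w=\gamma v$, $\sigma'=\gamma\sigma$ and $\rho_i=4nR\beta^{bi}$, so that $\rho_0\le\sigma'/n$. By moving a linear term into $\varphi$, we may assume that the ball of tilts is centered at $0$. In this subsection, implicit constants are absolute and independent of $c_*$.

Each completed block either passes the test in line~\ref{line:test}, which by \eqref{eq:Z} certifies $\norm{z-z^*}\le\rho_{i+1}/(4n)$, or multiplies the error by at most $\beta^b$ in line~\ref{line:fallback}. After $i$ blocks, therefore,
\begin{equation}\label{eq:invariant}
 \norm{z-z^*}\le\beta^{bi}\max\{R,\norm{z^0-z^*}\}.
\end{equation}
We have to bound the number of calls that the $K$ blocks would take if they were not interrupted.

\subsubsection{Localization}
Let $\pi$ be the identity on $\{\norm w\le(1+1/n)\sigma'\}$, and outside this ball let
\[
 \pi(w)=(n+1)\max\{0,(1+2/n)\sigma'-\norm w\}\,w/\norm w.
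\]
The map $Y=Z\circ\pi-Z(0)$ is $(n+1)\kappa$-Lipschitz. Its support has volume at most $e^2$ times that of the ball of radius $\sigma'$. It agrees with $Z-Z(0)$ within distance $\rho_0$ of every possible value of $w$.

Let $A_i$ be the average of $DZ$ over the ball of center $w$ and radius $\rho_i$, and put $E_i(u)=Z(w+u)-Z(w)-A_iu$. By \eqref{eq:Z}, $\norm{A_i}\le\kappa$ and $\norm{A_i^{-1}}\le2$. Lemma~\ref{lem:mean}, applied to $Y$, gives numbers $\bar a_i$ with
\begin{equation}\label{eq:abar}
 \sum_i\bar a_i^2\lesssim n^5\kappa^2,\qquad \mathbb E\norm{E_i(u)}\le\bar a_ir
\end{equation}
for all deterministic $u$ and $r$ with $\norm u\le r$ and $\rho_{i+1}\le r\le\rho_i$.

\subsubsection{One block}
All failure events below are intersected with $\{\norm{z^0-z^*}\le R\}$. On this event, block $i$ starts with $\norm{z-z^*}\le\rho_i/(4n)$. Drop the index $i$ from $A_i$, $E_i$ and $\rho_i$.

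Each run in line~\ref{line:jac} starts within $2\kappa\rho$ of $Z(w+u)$, and so ends within $\tau\rho/(4n)$ of it. Consequently
\[
 \norm{W-A}\le\frac\tau2+\frac1\rho\sum_{l=1}^n\norm{E(\rho e_l)}.
\]
By \eqref{eq:abar} and Markov's inequality, $\norm{W-A}>\tau$ has probability at most $2n\bar a_i/\tau$.

Suppose that $\norm{W-A}\le\tau$, so that $\norm W\le2\kappa$. Consider step $j$, let $r=\rho\beta^j$, and suppose that $h=y-z^*$ satisfies $\norm h\le r/(4n)$. Put $u=A^{-1}h+\xi$. Given $w$ and the past, $u$ is uniform on a ball of radius $r/2$ whose center has norm at most $r/(2n)$. Its density is thus at most $(1+1/n)^n<3$ times the uniform density on the centered ball of radius $(1+1/n)r/2\le r$. By \eqref{eq:abar}, the probability that these suppositions hold and $\norm{E(u)}>\tau r$ is at most $3\bar a_i/\tau$.

If instead $\norm{E(u)}\le\tau r$, the query point $y'=y+W\xi$ satisfies
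\[
 y'-Z(w+u)=(W-A)\xi-E(u),
\]
which has norm at most $2\tau r$. Applying $\Phi$ gives $\norm{\res(y')-u}\le4\tau r$. The new error is
\[
 h_+=(A-W)A^{-1}h-W(\res(y')-u),\qquad\text{so}\qquad\norm{h_+}\le9\kappa\tau r=\frac{\beta r}{8n\kappa}.
\]
This restores the supposition on $h$ for the next step. After the last step it implies that the test is passed, because $\Phi$ is $2$-Lipschitz. Hence block $i$ executes line~\ref{line:fallback} with probability at most $(2n+3b)\bar a_i/\tau$.

\subsubsection{Proof of Theorem~\ref{th:upper}}
Since $\zeta_N\le1/2$, we have $\sqrt N\ge2c_*(n\kappa\ell)^6$. For large $c_*$ this gives $\ell\ge6$ and $b\le N/\ell$. Also $\beta\ge N^{-1/2}$ and $\ln(8n\kappa/\tau)\le\ell/2$.

Lines~\ref{line:jac} and~\ref{line:test} together cost at most $3n\kappa\ell\le b/\ell$ calls per block, and line~\ref{line:fallback} costs at most $\kappa b\ell$. The first block therefore always finishes within the budget, and \eqref{eq:invariant} gives the deterministic bound.

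Apart from line~\ref{line:fallback}, the $K$ blocks cost at most $Kb(1+1/\ell)\le N-N/\ell-1$ calls. By \eqref{eq:abar} and the Cauchy--Schwarz inequality, the expected total cost of line~\ref{line:fallback}, on the event $\norm{z^0-z^*}\le R$, is at most
\[
 \kappa b\ell\,\frac{2n+3b}\tau\sum_{i<K}\bar a_i\ \lesssim\ \frac{n^{7/2}\kappa^4\ell\,b^{3/2}\sqrt N}\beta\ \lesssim\ \frac{n^5\kappa^{11/2}\ell^4\sqrt N}\beta\ \lesssim\ \frac{\delta N}{c_*\ell}.
\]
Choose $c_*$ so that this cost is at most $\delta N/\ell$. By Markov's inequality, all $K$ blocks then finish, outside an event of probability at most $\delta$. Since $Kb\ge N-3N/\ell$ and $\beta^{-3N/\ell}\le e^{3N/2}$, \eqref{eq:invariant} gives
\[
 \norm{z-z^*}\le\beta^{Kb}R\le(5\beta)^NR=\zeta_N^NR.
\]
Finally, $\norm{x-x^*}\le\norm{z-z^*}$ because $\Pi$ is nonexpansive.\qed

\subsubsection{Proof of Corollary~\ref{cor:tracking}}
By \eqref{eq:Z}, a uniform change of size $\epsilon$ in $\nabla\varphi$ moves $z^*$ by at most $\kappa\gamma\epsilon=\epsilon/m$. Put $\Delta_1=C_0\Ts/m$ and $\Delta_2=C_3\Ts^2/m\le\Delta_1$. The point $\hat z^*$ of the prediction problem is within $\Delta_1$ of $z_k^*$ and within $\Delta_2$ of $z_{k+1}^*$.

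Assume inductively that $\norm{z_k-z_k^*}\le2\Delta_1$. The prediction then starts within $3\Delta_1$ of $\hat z^*$. By Theorem~\ref{th:upper}, it ends within $\frac52\Delta_1$ of $z^*_{k+1}$. The radius used in the correction is also at most $\frac52\Delta_1$, so the correction ends within $\frac54\Delta_1$. This closes the induction.

With probability at least $1-\delta$, the prediction ends within $3\zeta_P^P\Delta_1+\Delta_2$ of $z_{k+1}^*$. A second application of Theorem~\ref{th:upper} and a union bound finish the proof.\qed

\subsection{Lower bound}
Let $a=(L+m)/2$ and $a'=(L-m)/2>0$, and take
\[
 \varphi(x)=\tfrac a2\norm x^2-a'x_1x_2,\qquad g(x)=G_1(x_1)+G_2(x_2),
\]
where $G_1$ and $G_2$ are independent copies of the random function $G$ constructed below. The other coordinates decouple, and we ignore them. The pair $(v_1,v_2)$ is bounded and has a bounded density. Implicit constants may depend on $n,m,L$ and the law of $v$, but not on the algorithm.

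\subsubsection{The random function}
Put
\[
 \eta_j=\frac1{\ln(j+16)},\qquad\beta_j=\frac{\eta_j}{\sqrt{j+16}}.
\]
Let $r_0=1$, and let $r_{j+1}$ be the largest integer power of $2$ not exceeding $\beta_j\eta_j^3r_j$. Then $r_{j+1}\le r_j/4$, $\sum_j\beta_j^2<\infty$, and
\begin{equation}\label{eq:r}
 \ln(1/r_J)=(\tfrac12+o(1))J\ln J.
\end{equation}
The \emph{cells of level $j$} are the intervals $[kr_j,(k+1)r_j)$ with $k\in\mathbb Z$. Each cell $Q$ of each level receives an independent coefficient $\theta_Q$, uniform on $[-1,1]$.

Define $\psi$ on $[0,1]$ by $\psi(0)=\psi'(0)=0$, with $\psi''=-1$ on $(1/4,3/4)$ and $\psi''=1$ elsewhere. Then $\psi(1)=\psi'(1)=0$, and $|\psi'(t)|$ is the distance from $t$ to $\{0,1/2,1\}$.

Start with $G^{(0)}(x)=x^2/2$. Inductively, $(G^{(j)})''$ has a constant value $H_Q\in(0,2)$ on each cell $Q$ of level $j$. Let $x_Q$ be the left endpoint of $Q$, put $h_Q=\min\{H_Q,2-H_Q\}$, and set
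\[
 G^{(j+1)}(x)=G^{(j)}(x)+\theta_Q\beta_jh_Qr_j^2\,\psi\Big(\frac{x-x_Q}{r_j}\Big),\qquad x\in Q.
\]
The limit $G$ is convex, $G'(0)=0$, and $|G'-(G^{(j)})'|\le\beta_jr_j$. At the endpoints of the cells of level $j$, the value and the derivative of $G$ agree with those of $G^{(j)}$.

The construction replaces $H_Q$ by $H_Q\pm s$ on two sets of equal length, where $|s|\le\beta_jh_Q$. This multiplies the means of $1/H$ and of $1/(2-H)$ by at most $(1-\beta_j^2)^{-1}$. On each cell of level $0$, the mean of $1/h_Q$ over the cells of level $j$ is therefore at most $2\prod_i(1-\beta_i^2)^{-1}<\infty$, for every realization.

Let $x^{(j)}$ be the minimizer with $G_i^{(j)}$ in place of $G_i$. By strong convexity,
\begin{equation}\label{eq:close}
 \norm{x^{(j+1)}-x^{(j)}}+\norm{x^*-x^{(j)}}\lesssim\beta_jr_j.
\end{equation}
Given the coefficients, $(v_1,v_2)$ is an $(L+2)$-Lipschitz, injective function of $x^{(j)}$. So $x^{(j)}$ is bounded and has a bounded density, uniformly in $j$ and in the coefficients.

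Let $Q_j^i$ be the level-$j$ cell of $G_i$ that contains $x_i^{(j)}$. Let $\mathcal G_j$ be the event that, for both $i=1,2$, we have $h_{Q_j^i}\ge\eta_j$ and $x_i^{(j)}$ is at distance at least $\eta_jr_j$ from $(r_j/2)\mathbb Z$. The density bound and Markov's inequality give
\begin{equation}\label{eq:good}
 \Prob(\mathcal G_j^c)\lesssim\eta_j.
\end{equation}

\subsubsection{One level per call}
Let $U_j^i$ be the closure of the union of $Q_j^i$ and its two neighbors. By \eqref{eq:close}, there is a constant $j_0$ such that, for $j\ge j_0$, the interval $U_j^i$ contains both $U_{j+1}^i$ and all points within $r_j/2$ of $x_i^*$.

Let $N_j$ be the index of the first call whose answer has $y_1\in U_j^1$ or $y_2\in U_j^2$, with $N_j=\infty$ if there is none. Then $N_j\le N_{j+1}$ for $j\ge j_0$. We claim that, after enlarging $j_0$ if necessary,
\begin{equation}\label{eq:skip}
 \Prob(N_{j+1}=N_j<\infty)\lesssim\eta_j\qquad(j\ge j_0).
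\end{equation}

Condition on $v$, on the random seed of the algorithm, and on all coefficients of levels below $j$. This determines $U_j^1$, $U_j^2$ and whether $\mathcal G_j$ holds. Condition also on the coefficients of $G_i$ for all remaining cells outside $U_j^i$, for $i=1,2$.

An answer satisfies $y_i+\gamma G_i'(y_i)=z_i$, and the values of $G_i'$ at the endpoints of $U_j^i$ are now fixed. The conditioning therefore decides whether a given query has $y_i\in U_j^i$. If this happens for neither $i$, it also determines the whole answer, including the germ. By induction over the calls, it determines $N_j$ and, when $N_j<\infty$, the query made at that call.

Condition further on all coefficients of $G_1$. This fixes the coordinate $y_1$ of the answer at call $N_j$. Finally, condition on all level-$j$ coefficients of $G_2$ except $\theta=\theta_{Q_j^2}$, which remains uniform on $[-1,1]$.

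Assume $\mathcal G_j$. Since $\beta_j=o(\eta_j)$, \eqref{eq:close} shows that for every $\theta$ the point $x_2^{(j+1)}$ lies in $Q_j^2$, at a place where $|\psi'|\ge\eta_j/2$. Let $x$ and $\tilde x$ be the values of $x^{(j+1)}$ for two values $\theta$ and $\tilde\theta$. Subtracting the optimality conditions, one coordinate at a time, gives
\begin{align*}
 a'|x_2-\tilde x_2|&\le(a+2)|x_1-\tilde x_1|,\\
 \tfrac12|\theta-\tilde\theta|\,\beta_j\eta_j^2r_j&\le(a+2)|x_2-\tilde x_2|+a'|x_1-\tilde x_1|.
\end{align*}
Hence $|x_1-\tilde x_1|\gtrsim|\theta-\tilde\theta|\beta_j\eta_j^2r_j$.

The event $y_1\in U_{j+1}^1$ requires $|y_1-x_1^{(j+1)}|\le2r_{j+1}\le2\beta_j\eta_j^3r_j$. It thus confines $\theta$ to a set of diameter $O(\eta_j)$. The same argument, with the coordinates exchanged, bounds the probability of $y_2\in U_{j+1}^2$. Together with \eqref{eq:good}, this proves \eqref{eq:skip}.

\subsubsection{Proof of Theorem~\ref{th:lower}}
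Append one call with $z=\hat x$ and $\gamma=0$, and let $J=\lceil(1+\epsilon)N\rceil$. By \eqref{eq:r}, $N^{-(1/2+\epsilon)N}\le r_J/2$ for large $N$. An error at most this large therefore implies $N_J\le N+1$.

In that case $N_{j+1}=N_j<\infty$ for at least $J-j_0-N-1$ indices $j\in[j_0,J)$. By \eqref{eq:skip}, the expected number of such indices is $O(\sum_{j<J}\eta_j)=o(N)$, uniformly over all algorithms. Markov's inequality completes the proof.\qed

\subsubsection{Proof of Corollary~\ref{cor:complexity}}
Since $\norm{z^*}\le R_0+\kappa\gamma\sigma$, a number of splitting steps independent of $\varepsilon$ brings the initial point $0$ within $\gamma\sigma/(4n^2)$ of $z^*$. Theorem~\ref{th:upper} then gives error $N^{-(1/2-o(1))N}$ with $N$ further calls, which is the upper bound.

Every realization in Theorem~\ref{th:lower} has $Z(0)=0$ and so belongs to the class. An algorithm that succeeds with probability $1-\delta$ on each of them does so on average. Theorem~\ref{th:lower} then gives the lower bound.\qed

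\end{document}
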